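# Which Causal Mechanisms Can Be Learned at the Parametric Rate? Feedback in Heteroscedastic Simultaneous Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification through heteroscedasticity usually treats each causal interaction as a single coefficient. This paper replaces every coefficient by an unknown curve, in a stable system of any size with conditionally independent shocks, and determines exactly which curves can be learned at the parametric rate. Under an identifying condition on the shocks, a linear combination of the curves leaving an outcome is root-$n$ estimable in the supremum norm on compact sets if and only if its coefficient vector lies in the span of the total effects returning to that outcome. For nondegenerate nonlinear mechanisms, an edge is therefore root-$n$ estimable if and only if it lies on a directed cycle. The rate is attained by an estimator that exchanges structural shocks between observations and needs neither instruments nor knowledge of the graph or shock distributions. For two reciprocal equations with Gaussian shocks, a nonconstant variance ratio suffices. Continuous covariates require a first-stage density estimate of accuracy $n^{-1/4}$. With finitely many regimes no first stage is needed, and the method gives confidence bands that are valid in finite samples whether or not the system is identified.

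**Keywords:** causal learning, simultaneous equations, heteroscedasticity, feedback, minimax rates

## 1 Introduction

Prices and sales, or policies and their targets, often respond to each other within one observation period. Tanaka [1] learns such a two-equation system by combining heteroscedastic identification with neural mean and variance functions. The causal interactions in that model are linear, and its theory concerns the population criterion. Valid inference and larger systems are left open.

This paper studies the system

$$
y_k=\sum_{j\ne k}h_{kj}(y_j)+f_k(x)+\varepsilon_k,\qquad k=1,\dots,K, \tag{1}
$$

in which the interaction curves $h_{kj}$, the mean functions $f_k$ and the conditional laws of the shocks are all unknown. The equations of [1] have $K=2$ and linear curves.

One would expect (1) to be harder than regression, since its regressors are endogenous. A regression curve with three bounded derivatives cannot be estimated faster than $n^{-3/7}$. We show that feedback improves this rate to $n^{-1/2}$.

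The reason is the Jacobian. For two equations, the density of the outcomes contains the factor $1-h_{12}'(y_2)h_{21}'(y_1)$. If $h_{21}$ is nonconstant, a narrow bump in $h_{12}$ changes the density through its slope, and not only through its height. In larger systems some combinations of bumps cancel in the determinant. These combinations turn out to be the only obstruction to the parametric rate.

The contributions are as follows. First, we give a necessary and sufficient condition for root-$n$ estimation of any linear combination of the curves leaving an outcome (Theorem 2), and translate it into a condition on directed cycles (Corollary 1). Second, for two reciprocal equations with Gaussian shocks, we show that the variance-ratio condition of [1] already yields both entire curves at this rate, even with only two regimes. Third, we construct finite-sample confidence bands whose width is of order $n^{-1/2}$ for every root-$n$ estimable combination (Theorem 3).

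The analysis builds on linear identification through heteroscedasticity [2, 3]. Kolesár and Plagborg-Møller [4] show that linear procedures of this kind are fragile under unrestricted nonlinearity. We retain additivity and invertibility. Duffy and Mavroeidis [5] identify nonlinear systems up to rotation, using mean shifters that are excluded from the variance functions. Matzkin [6] and Berry and Haile [7] use excluded regressors, and [6] estimates structural derivatives from nonparametric density estimates.

In causal learning, Mooij et al. [8] prove generic graph identifiability for bivariate cyclic models with Gaussian noise. Montagna and Locatello [10] identify acyclic models from few environments, and Hütter and Rigollet [11] obtain rates for linear cyclic models. Our condition (V) below is a weakened form of the variability condition of Hyvärinen, Sasaki and Turner [9]. Identification under (V) is essentially their argument, and our contribution in that case is the characterization of rates.

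The closest precedent for the fast rate is the single-equation transformation model, whose unknown transformation is root-$n$ estimable [12, 13, 14]. Our criterion belongs to the family of minimum-distance-from-independence methods [15]. We also use the local robustness of minimum-distance estimators [16] and standard debiasing by sample splitting [17].

Section 2 presents the model and the population results. Section 3 treats estimation and inference, and Section 4 concludes. Proofs are collected in Appendix A.

## 2 Method

### 2.1 Structural model and causal interpretation

We observe $n$ independent copies of $(y,x)\in\mathbb R^K\times\mathbb R^J$ and write $u_k=f_k(x)+\varepsilon_k$. Throughout, $|\cdot|$ is the maximum norm and $\|\phi\|_R=\sup_{|t|\le R}|\phi(t)|$ for $R\ge1$.

Fix $\bar\gamma<1$ and $L<\infty$. Let $\mathcal H$ consist of the arrays $h=(h_{kj})_{k\neq j}$ of $C^2$ functions satisfying

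$$
h_{kj}(0)=0,\qquad \sum_{j\ne k}\sup|h_{kj}'|\le\bar\gamma,\qquad \sup|h_{kj}''|\le L,\qquad \operatorname{Lip}(h_{kj}'')\le L. \tag{2}
$$

This class is compact under locally uniform convergence of two derivatives. The true array is $h_0\in\mathcal H$. The vector $h_j=(h_{kj})_{k\ne j}$ collects the curves leaving outcome $j$. If the equations are autonomous mechanisms, as assumed in [1], then $h_{0,kj}(t)$ is the direct effect on $y_k$ of moving $y_j$ from $0$ to $t$.

By contraction, the residual map

$$
e^h(y)=\Big(y_k-\sum_{j\ne k}h_{kj}(y_j)\Big)_{k\le K}
$$

is a bi-Lipschitz diffeomorphism, uniformly over $\mathcal H$. Let $Y^h$ be its inverse, $\Gamma^h$ its Jacobian matrix and $d^h=\det\Gamma^h$. The superscript is omitted for $h_0$.

Define

$$
c_j(y)=d(y)\big(\partial Y_j/\partial u_k\big)_{k\ne j},\qquad 
\mathcal V_j=\operatorname{span}\{c_j(y):y\in\mathbb R^K\}\subseteq\mathbb R^{K-1},
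$$

with derivatives taken at $u=e(y)$. We call $\mathcal V_j$ the *feedback space* of outcome $j$. It is spanned by the total effects of the other shocks on $y_j$. The entries of $c_j$ are cofactors of column $j$ of $\Gamma$, so they do not depend on $y_j$. For $K=2$ we have $c_2(y)=h_{0,21}'(y_1)$.

### 2.2 Population criterion and assumptions

Draw $x$, and then draw $y$ and $y'$ independently given $x$. Put $z=(y,y')$. For a candidate $h$, let $S_k^hz$ be the pair obtained by computing both residual vectors, exchanging their $k$th entries, and solving the system again. The map $S_k^h$ is an involution. If the residuals are conditionally independent, it preserves the conditional law of $z$.

For $\xi\in\mathbb R^J$ and a bounded box $B\subset\mathbb R^{2K}$, set

$$
m(h;k,\xi,B)=\mathrm E\big[1\{x\le\xi\}\{1_B(S_k^hz)-1_B(z)\}\big],\qquad
D(h)=\sup_{k,\xi,B}\frac{|m(h;k,\xi,B)|}{r(B)^K},
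$$

where $r(B)=\max(1,\sup_{z\in B}|z|)$.

**Assumption 1 (Structural shocks).** Given $x$, the variables $u_1,\dots,u_K$ are independent and have positive $C^\infty$ densities $p_k(\cdot\mid x)$. These densities, and each of their derivatives, are bounded uniformly in $x$.

Independence is stronger than the conditional uncorrelatedness used in [1]. Write $s_k=\partial_{u_k}\log p_k$ and $g_k(x)=\operatorname{Var}(u_k\mid x)$. Call a point $y$ *informative* if, at $u=e(y)$, the $2K+1$ functions

$$
1,\quad s_k(u_k\mid x),\quad s_k'(u_k\mid x),\qquad k=1,\dots,K,
$$

of the random vector $x$ satisfy no nontrivial almost-sure linear relation.

**Assumption 2 (Identifying variation).** At least one of the following holds.

- **(V)** Every hyperplane $\{y_j=t\}$ contains an informative point.
- **(G)** $K=2$, both true curves are nonzero, the shocks are conditionally Gaussian, and $g_1(x)/g_2(x)$ is not almost surely constant.
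- **(O)** $K=2$, both true curves are nonzero, $u_2$ is independent of $x$ and has all exponential moments, and $u_1$ has constant conditional mean and finite, nonconstant conditional variance.

The variance condition in (G) is that of [1]. It cannot be dropped, since a linear Gaussian system with a constant ratio is not identified. Condition (O) allows a binary covariate that changes the dispersion of one shock of unknown shape.

Condition (V) holds for $2K+1$ Gaussian regimes whose vectors $(f_k/g_k,1/g_k)_{k\le K}$ are affinely independent. It also holds in the following two location–scale settings, where $s$ denotes the score of a standardized shock.

1. The support of $(f(x),g(x))$ has an interior point, and no $s$ is constant on an interval. A linear relation would make $\alpha\sigma^{-1}s(t)+\beta\sigma^{-2}s'(t)$ constant on an open set of $(t,\sigma)$, which forces $\alpha=\beta=0$.
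2. The means are zero, the support of $g(x)$ has an interior point, each $s$ is analytic and not a monomial, and each outcome has a direct cause. Here every hyperplane contains a point with all $u_k\ne0$. A relation at that point would make $\alpha ts(t)+\beta t^2s'(t)$ constant, which forces $s$ to be a monomial. Student and logistic shocks are covered.

### 2.3 Identification and stability of the interactions

**Proposition 1 (Global identification).** *Under Assumptions 1 and 2, $D(h_0)=0$, and $D$ is bounded away from zero outside every neighborhood of $h_0$ in $\mathcal H$.*

Appendix A.1 contains the proof. The next result, on which all the rates rest, says how quickly $D$ grows away from $h_0$.

**Theorem 1 (Lipschitz stability along feedback directions).** *Suppose Assumptions 1 and 2 hold. For every $R$, $j$ and $a\in\mathcal V_j$, there is a constant $C$ such that, for all $h\in\mathcal H$,*

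$$
\|a^\top(h_j-h_{0j})\|_R\le C\,D(h),\qquad \|h-h_0\|_R\le C\,D(h)^{3/4}.
$$

The proof occupies Appendices A.2–A.4. Constants may depend on the true model.

## 3 Learning algorithm

### 3.1 Sample criterion

Write $\kappa(y,y')=1_B(S_k^hz)-1_B(z)$. If $x$ takes finitely many values, form disjoint pairs within each regime and set

$$
\widehat m=\frac2n\sum_{\text{pairs }(i,i')}1\{x_i\le\xi\}\,\kappa(y_i,y_{i'}). \tag{3}
$$

In this case put $r_n=0$.

For general covariates, use half of the sample to fit a conditional density $\widehat p(y\mid x)$ that is bounded by a fixed constant. Any learner is allowed, including a neural one. Let $\widehat m$ be the average over the other half of

$$
1\{x_i\le\xi\}\Big[\int\{\kappa(y_i,y)+\kappa(y,y_i)\}\widehat p(y\mid x_i)\,dy-\iint\kappa(y,y')\widehat p(y\mid x_i)\widehat p(y'\mid x_i)\,dy\,dy'\Big], \tag{4}
$$

and put $r_n^2=\mathrm E\{\int|\widehat p(y\mid x)-p(y\mid x)|\,dy\}^2$.

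Define $\widehat D$ by substituting $\widehat m$ for $m$. The estimator is any $\widehat h\in\mathcal H$ with $\widehat D(\widehat h)\le\inf_{\mathcal H}\widehat D+n^{-1/2}$. Expectations are outer where necessary.

**Lemma 1 (Sampling error).** *Under Assumption 1, $\mathcal E_n=\sup_{h,k,\xi,B}|\widehat m-m|/r(B)^K$ satisfies $\mathrm E\,\mathcal E_n\le C(n^{-1/2}+r_n^2)$, uniformly over the true array in $\mathcal H$.*

See Appendix A.5 for the proof. By Theorem 1, any data-dependent $h\in\mathcal H$ has error at most $C\{\widehat D(h)+\mathcal E_n\}$ in a feedback direction. This bound is unaffected by the selection of seeds, architectures or checkpoints.

### 3.2 Which mechanisms attain the parametric rate

To exclude superefficiency, we measure risk over a neighborhood. Let $P_h$ be the law of $(y,x)$ under curves $h$ and the true law of $(u,x)$. Let $\mathcal H_n$ contain the arrays for which $P_h$ is within Hellinger distance $n^{-1/2}$ of $P_{h_0}$. We call $a^\top h_j$ *root-$n$ estimable* if some estimator has expected $\|\cdot\|_R$ error $O(n^{-1/2})$, uniformly over $\mathcal H_n$, for every $R$.

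**Theorem 2 (Characterization of the parametric rate).** *Suppose that Assumptions 1 and 2 hold, that $h_0$ satisfies the inequalities in (2) strictly, and that $\mathrm E\,s_k(u_k\mid x)^2<\infty$ for all $k$. Suppose also that $x$ takes finitely many values, or that $r_n=O(n^{-1/4})$ uniformly over $\mathcal H_n$.*

1. *If $a\in\mathcal V_j$, then*
$$
\sup_{h\in\mathcal H_n}\mathrm E_h\|a^\top(\widehat h_j-h_j)\|_R\le Cn^{-1/2}.
$$
2. *If $a\notin\mathcal V_j$, there is $c>0$ such that every estimator $\widehat\vartheta$, even one that knows the law of $(u,x)$, satisfies*
$$
\sup_{h\in\mathcal H_n}\mathrm E_h\|\widehat\vartheta-a^\top h_j\|_R\ge cn^{-3/7}.
$$

*Hence $a^\top h_j$ is root-$n$ estimable if and only if $a\in\mathcal V_j$.*

Appendix A.6 proves this theorem and the next corollary. Draw an edge $j\to k$ when $h_{0,kj}$ is not identically zero.

**Corollary 1 (Directed cycles).** *Under the conditions of Theorem 2, an edge that lies on no directed cycle is not root-$n$ estimable. Suppose further that, for each outcome, its nonzero outgoing curves and the identity function are linearly independent. Then $h_{kj}$ is root-$n$ estimable if and only if there is a directed path from $k$ to $j$. For $K=2$, the further condition is unnecessary.*

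Some nondegeneracy is needed when $K\ge3$. If the true system is linear, then $c_j$ is constant and $\dim\mathcal V_j\le1$. At most one combination of the curves leaving each outcome, up to scale, can then be learned nonparametrically at the parametric rate, however many cycles there are.

### 3.3 Inference without identification conditions

Let $x$ take finitely many values, and let $\widehat D_k$ be the sample criterion restricted to one $k$. Multiply the summands of (3) by independent uniform signs and recompute it. Let $\widehat c_k(h)$ be the $1-\alpha/K$ quantile of the result, given the data, and define

$$
\mathcal C_n=\{h\in\mathcal H:\widehat D_k(h)\le\widehat c_k(h)\text{ for all }k\}.
$$

**Theorem 3 (Finite-sample confidence bands).** *If $h_0\in\mathcal H$ and the shocks are conditionally independent, then $\Pr(h_0\in\mathcal C_n)\ge1-\alpha$ for every $n$. If Assumptions 1 and 2 also hold and $a\in\mathcal V_j$, then*

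$$
\mathrm E\sup_{h\in\mathcal C_n}\|a^\top(h_j-h_{0j})\|_R\le C\alpha^{-1}n^{-1/2},
$$

*where an empty supremum is zero.*

The proof is in Appendix A.7. Projecting $\mathcal C_n$ gives simultaneous bands for all curves.

## 4 Conclusion

In a stable additive system, the feedback space determines which nonlinear mechanisms can be learned at the parametric rate. One estimator attains that rate for all of them, without knowing the graph or the shock distributions. In the reciprocal two-equation model with Gaussian shocks, the variance condition of the linear theory is sufficient.

These results depend on additivity and conditional independence. They do not provide a limit distribution, explicit constants under weak feedback, or an efficient algorithm for minimizing $\widehat D$. It also remains open whether pairwise nonproportional Gaussian variances suffice for this estimator when $K\ge3$.

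# Appendix A: Proofs

Write $\phi=h-h_0$ and $\tilde u=e^h(y)$. A function is *additive* in given coordinates if it is a sum of functions of one coordinate each. Constants never depend on $h$ or $n$.

For $K=2$, we write $(u,v)$ for the shocks and put $F=h_{0,12}$, $G=h_{0,21}$, $\varphi=\phi_{12}$ and $\psi=\phi_{21}$. Then

$$
\partial_uY=(1,G')/d,\qquad \partial_vY=(F',1)/d,\qquad d=1-F'(y_2)G'(y_1).
$$

## A.1 Proof of Proposition 1

Conditional independence gives $D(h_0)=0$. Each $m$ is continuous in $h$, because boundaries of boxes are null sets. Thus $D$ is lower semicontinuous on the compact set $\mathcal H$, and it suffices to show that $D(h)=0$ implies $h=h_0$.

If $D(h)=0$, then for $x$ outside a null set every $S_k^h$ preserves the conditional law of $z$. Each $\tilde u_k$ is therefore independent of the remaining residuals. Consequently

$$
\sum_k\log p_k(u_k\mid x)+\log(d/d^h)\quad\text{is additive in }\tilde u. \tag{A.1}
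$$

All covariate values below are chosen outside this null set.

*Case (V).* Fix an informative point with shocks $u^0$, and an index $l$. Some finite combination of the functions (A.1), with coefficients summing to zero, equals

$$
\text{const}+\tfrac12(u_l-u_l^0)^2+o(|u-u^0|^2).
$$

Its Hessian in $\tilde u$ at this critical point is diagonal. Hence row $l$ of $\Gamma(\Gamma^h)^{-1}$ has exactly one nonzero entry, and row $l$ of $\Gamma$ is a multiple of a row of $\Gamma^h$. In each row of either matrix, the unique entry of largest modulus is the diagonal entry $1$. Thus $\Gamma=\Gamma^h$ at every informative point, and (V) gives $\phi'=0$.

*Case (G).* The function $\log(d/d^h)$ is bounded. Combining (A.1) at two covariate values with different variance ratios eliminates $u^2$ and gives

$$
v^2+c_1u+c_2v=A_1(\tilde u)+A_2(\tilde v)+O(1).
$$

Compare two points with the same $\tilde v$ and with $|\tilde u-\tilde u'|\le b$. By the Lipschitz bounds,

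$$
v^2-v'^2=A_1(\tilde u)-A_1(\tilde u')+O(1+b).
$$

For fixed $\tilde u$, the variable $v$ takes every real value. Choosing $v=0$ shows that $A_1(\tilde u)-A_1(\tilde u')=O(1+b^2)$. Hence $v^2-v'^2=O(1+b^2)$ for all such pairs.

Now fix $y_1,y_1'$ and let their common $\tilde v$ vary. Then $|\tilde u-\tilde u'|\le2|y_1-y_1'|$ and $v=\tilde v+\psi(y_1)$. The difference $\{\tilde v+\psi(y_1)\}^2-\{\tilde v+\psi(y_1')\}^2$ is therefore bounded in $\tilde v$. So $\psi$ is constant, and $\psi=0$. The argument for $\varphi$ is symmetric.

*Case (O).* Choose two covariate values with different $g_1$, and let $\ell_1(u)$ be their log-likelihood ratio. It is nonconstant. It is not monotone, because the two means agree, so $\ell_1'(u^0)=0$ for some $u^0$.

By (A.1), $\ell_1(u)=A_1(\tilde u)+A_2(\tilde v)$. The gradient vanishes on the curve $u=u^0$, along which $\tilde v$ takes every value. Thus $A_2'=0$. Differentiating in $\tilde v$ gives $\ell_1'(u)\varphi'(y_2)=0$, so $\varphi=0$.

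For each $u$, the increasing map $v\mapsto\tilde v=v-\psi(Y_1(u,v))$ now carries one fixed law to another. It is the quantile transformation and does not depend on $u$. Hence $\psi=0$. ∎

## A.2 Linearization of the criterion

Fix $k$. Put $(y^*,y^{**})=S_kz$ and $\delta_l(y)=\sum_{j\ne l}\phi_{lj}(y_j)$. Let $T=S_k^hS_k$ and $Tz=(\hat y,\hat y')$. Substitution gives

$$
e^h(\hat y)-e^h(y)=\zeta,\qquad e^h(\hat y')-e^h(y')=\zeta',
$$

where

$$
\begin{aligned}
\zeta_k&=\delta_k(y)-\delta_k(y^{**}),&\zeta_l&=\delta_l(y)-\delta_l(y^*)\quad(l\ne k),\\
\zeta_k'&=\delta_k(y')-\delta_k(y^*),&\zeta_l'&=\delta_l(y')-\delta_l(y^{**})\quad(l\ne k).
\end{aligned}
$$

Set $\boldsymbol\zeta=(\zeta,\zeta')$ and $Z=(\Gamma(y)^{-1}\zeta,\Gamma(y')^{-1}\zeta')$. These fields are linear in $\phi$ and do not change when constants are added to its entries.

Define

$$
q_\xi(u,u')=\mathrm E\Big[1\{x\le\xi\}\prod_lp_l(u_l\mid x)p_l(u_l'\mid x)\Big],\qquad \bar q_\xi(z)=q_\xi(u,u')\,d(y)d(y').
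$$

A *weight* is a compactly supported function $w$ that depends smoothly on the coordinates $z_i$ and on the values $h_0(z_i)$ and $h_0'(z_i)$. Its gradient is Lipschitz, and $\partial_1\cdots\partial_{2K}w$ is continuous. For $\chi=w\,1\{y_j\le t\}$, let

$$
\Lambda_\xi[\chi]=\int_{y_j\le t}\nabla w\cdot Z\,\bar q_\xi-\int_{y_j=t}wZ_j\bar q_\xi
=-\int\chi\,\{q_\xi\operatorname{div}\boldsymbol\zeta+\nabla q_\xi\cdot\boldsymbol\zeta\}\,du\,du'. \tag{A.2}
$$

The second equality is the divergence theorem in shock coordinates.

**Lemma 2 (Linearization).** *Let $O$ be a bounded neighborhood of the support of $w$. There is $R'$ such that, whenever $\eta=\|\phi'\|_{R'}$ is small enough,*

$$
|\Lambda_\xi[\chi]|\le C\Big\{D(h)+\eta\sup_{O\cap\{y_j\le t\}}|Z|\Big\}.
$$

*The bound is uniform in $t$, $\xi$ and bounded translations of a smooth $w$. The analogous bound holds for the opposite half-space.*

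*Proof.* Since $w(z)=\int1\{b<z\}\,\partial_1\cdots\partial_{2K}w(b)\,db$, the function $\chi$ is a finite signed mixture of indicators of uniformly bounded boxes. The measure $\bar q_\xi\,dz$ is invariant under $S_k$. Therefore

$$
\Big|\int\{\chi(Tz)-\chi(z)\}\bar q_\xi\,dz\Big|\le CD(h).
$$

On the relevant compact set,

$$
|Z|+\operatorname{Lip}(Z)\le C\eta,\qquad |Tz-z-Z|\le C\eta|Z|.
$$

Split $\chi(Tz)-\chi(z)$ into

$$
\{w(Tz)-w(z)\}1\{y_j\le t\}+w(Tz)\big[1\{\hat y_j\le t\}-1\{y_j\le t\}\big].
$$

Taylor's formula turns the first term into the volume integral in (A.2), with the stated error.

For the second term, fix all coordinates except $y_j$, and let $z^t$ be the point with $y_j=t$. Then

$$
\hat y_j-y_j=Z_j(z^t)+O\big(\eta|Z(z^t)|+\eta|y_j-t|\big).
$$

So the two indicators differ only where $|y_j-t|\le C|Z(z^t)|$. Moreover, $1\{\hat y_j\le t\}=1\{y_j\le t-Z_j(z^t)\}$ outside a set of length $C\eta|Z(z^t)|$. Integration in $y_j$ gives $-(wZ_j\bar q_\xi)(z^t)+O(\eta|Z(z^t)|)$, and gives zero unless $z^t\in O$. Integrating the remaining coordinates proves the claim. ∎

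## A.3 Proof of Theorem 1 under (V)

Define the weak seminorm

$$
N(R)=\max_{k\neq j}\ \min_{c\in\mathbb R}\ \sup_{I\subset[-R,R]}\Big|\int_I(\phi_{kj}-c)\Big|,
$$

where $I$ ranges over intervals. A primitive of $\phi_{kj}-c$ has size at most $N(R)$ and fourth derivative at most $2L$. Finite differences with step proportional to $N(R)^{1/4}$, together with $\phi(0)=0$, give

$$
\|\phi\|_R\le CN(R)^{3/4},\qquad\|\phi'\|_R\le CN(R)^{1/2}. \tag{A.3}
$$

The remainder in Lemma 2 is thus $O(N(R')^{5/4})$. By Proposition 1, each inequality below needs to be proved only for $h$ near $h_0$.

**Step 1: removing the Jacobian.** Fix $j\ne k$ and $t$. Choose an informative $y$ with $y_j=t$, and put $u'=u+\epsilon(1,\dots,1)$. For small $\epsilon\neq0$, the random variables $1$, $s_l(u_l\mid x)$ and $s_l(u_l'\mid x)$, $l\le K$, are linearly independent. Otherwise a limit of normalized relations among their difference quotients would contradict informativeness. Call the resulting pair $z_0$.

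Orthants determine finite signed measures. Hence the vectors $(q_\xi,\nabla q_\xi)$ at $z_0$ span $\mathbb R^{2K+1}$ as $\xi$ varies. Select a basis indexed by $\xi_0,\dots,\xi_{2K}$. Near $z_0$ there are then smooth functions $\alpha_i(u,u')$ with

$$
\sum_i\alpha_iq_{\xi_i}=0,\qquad\sum_i\alpha_i\nabla q_{\xi_i}\cdot\boldsymbol\zeta=\zeta_k.
$$

Let $I_0$ be a small interval around $t$, and let $I\subset I_0$. Define a test function supported near $z_0$ by

$$
\chi(z)=\rho_k(u_k)\,\rho_*(y')\prod_{l\ne k}\rho_l(y_l),\qquad\rho_j=1_I-\frac{|I|}{|I_0|}1_{I_0},
$$

where all factors other than $\rho_j$ are fixed smooth probability densities. The map $y\mapsto(u_k,y_{-k})$ has unit Jacobian, and $y^{**}$ depends on $y$ only through $u_k$. Since $\int\rho_j=0$,

$$
\int\chi\zeta_k\,dz=\int\rho_j\phi_{kj}. \tag{A.4}
$$

By (A.2), the left side equals $-\sum_i\Lambda_{\xi_i}[\alpha_i\chi/\{d(y)d(y')\}]$. Each of these test functions is a bounded linear combination of four functions covered by Lemma 2. Cover $[-R,R]$ by finitely many overlapping intervals $I_0$, and compare the local constants on the overlaps. For some $R'$ we obtain

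$$
N(R)\le C\{D(h)+N(R')^{5/4}\}. \tag{A.5}
$$

**Step 2: closing the inequality.** The function $\bar q_\xi(S_k^hz)|\det\nabla S_k^h(z)|-\bar q_\xi(z)$ is uniformly Lipschitz on compact sets. Its integrals over boxes in such a set are $O(D(h))$. Averaging over a cube of side $D(h)^\theta$, with $\theta=1/(2K+1)$, shows that the function is $O(D(h)^\theta)$.

Let $\lambda=(q_{\xi_i}/q_{\xi_0})_{i=1}^{2K}$. Taking ratios cancels the determinants, and $\lambda$ is invariant under $S_k$. Therefore

$$
\lambda(Tz)-\lambda(z)=O(D(h)^\theta).
$$

By the choice of the $\xi_i$, the map $\lambda$ is a local diffeomorphism at $z_0$. Hence $|\boldsymbol\zeta|\le CD(h)^\theta$ near $z_0$. Equation (A.4) and the same covering give $N(R)\le C_RD(h)^\theta$ for every $R$.

Substitution in (A.5) improves the exponent from $\theta$ to $\min(1,5\theta/4)$, again for every $R$. After finitely many substitutions,

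$$
N(R)\le C_RD(h). \tag{A.6}
$$

With (A.3), this proves the second inequality of the theorem.

**Step 3: using the Jacobian.** Every $a\in\mathcal V_j$ can be written as $\int\rho(y_{-j})c_j(y)\,dy_{-j}$ with $\rho\in C_c^\infty$. Indeed, a vector orthogonal to all these integrals is orthogonal to every $c_j(y)$.

Exchange shock $k=j$, fix $\xi$ with $q_\xi>0$, and take

$$
w=\frac{\rho_0(y_j)\rho(y_{-j})\rho_*(y')}{q_\xi\,d(y')},
$$

where $\rho_0$ is a cutoff equal to one on $[-R,R]$ and $\int\rho_*=1$. For $|t|\le R$, the terms $\phi_{lj}(y_j)$ contribute exactly $a^\top\phi_j(t)$ to the surface integral in (A.2).

Every other term integrates an entry of $\phi$ against a compactly supported kernel whose variation is bounded uniformly in $t$. We check the two integrals separately.

- In the volume integral, the argument of that entry is a coordinate of $z$ or of $S_kz$. The factor multiplying it has bounded variation. This property survives the change of variables and integration over the other coordinates.
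- In the surface integral only $\zeta$ appears. The remaining arguments are coordinates of $y_{-j}$, of $y^*$, or of $y^{**}_{-j}$. Each of $(y_{-j},y')$, $(y^*,u_{-j}')$ and $(y_{-j},u_j',y_{-j}^{**})$ is a $C^2$ coordinate system on $\{y_j=t\}$. This is because $y_{-j}\mapsto u_{-j}$ is a diffeomorphism when either $y_j$ or $u_j$ is held fixed. The resulting kernels are Lipschitz.

Subtract from $\phi$ the constants that attain $N(R')$, for $R'$ large enough, and let $b$ be the vector subtracted from $\phi_j$. Integration by parts bounds all the other terms by $CN(R')$. Lemma 2 and (A.6) now give $|a^\top\{\phi_j(t)-b\}|\le CD(h)$ for $|t|\le R$. Comparing with $t=0$ proves the first inequality. ∎

## A.4 Proof of Theorem 1 under (G) or (O)

Both feedback spaces now equal $\mathbb R$. Put $M(R)=\|\varphi\|_R+\|\psi\|_R$. Since $D\le1$, it suffices to prove $M(R)\le CD(h)$. We first show that the linearized restrictions have only trivial solutions, with no condition on their growth.

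**Lemma 3 (First-order identification).** *Assume (G) or (O). For locally bounded measurable $\varphi,\psi$, let $\Phi=\varphi\circ Y_2$, $\Psi=\psi\circ Y_1$ and $\Delta=\partial_u\Phi+\partial_v\Psi$. Suppose that, for almost every $x$, the distribution*

$$
\Delta+s_1(u\mid x)\Phi+s_2(v\mid x)\Psi \tag{A.7}
$$

*is additive in $(u,v)$. Then $\varphi$ and $\psi$ are almost everywhere constant.*

*Proof.* **Step 1: regularity.** For $\rho\in C_c^\infty$,

$$
\int\rho(v)\Phi(u,v)\,dv=\int\rho\big(t-G(u+F(t))\big)\{1-F'(t)G'(u+F(t))\}\varphi(t)\,dt.
$$

The kernel is differentiable in $u$, with bounded derivative. Hence

$$
\Big|\partial_u\!\int\rho\Phi\,dv\Big|\le C\int_{\operatorname{supp}\rho}|\Phi|\,dv,\qquad
\Big|\int\rho\Delta\,dv\Big|\le C\int_{\operatorname{supp}\rho}(|\Phi|+|\Psi|)\,dv. \tag{A.8}
$$

The constant is unchanged by translating $\rho$, and symmetric bounds hold for averages in $u$. Averaging (A.7) shows that its two additive components are locally bounded. So $\Delta$ is locally bounded.

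In outcome coordinates, $d\,\Delta=G'(y_1)\varphi'(y_2)+F'(y_2)\psi'(y_1)$ as distributions. Integrating against $\rho(y_1)$ with $\int\rho G'\ne0$ shows that $\varphi'$ is locally bounded. The same holds for $\psi'$. We may thus take both functions to be locally Lipschitz.

Choose two covariate values as in Appendix A.1, and write their log-likelihood ratio as $\ell_1(u)+\ell_2(v)$. Subtracting the two versions of (A.7) shows that

$$
\ell_1'(u)\Phi+\ell_2'(v)\Psi\quad\text{is additive}. \tag{A.9}
$$

**Step 2: one changing shock.** Suppose that $\ell_2'\equiv0$. This covers (O) and part of (G). In both cases $\ell_1'$ has a zero but is not identically zero. By (A.9), $\ell_1'(u)\{\Phi(u,v)-\Phi(u,v')\}$ does not depend on $u$, so it vanishes. Hence $\varphi$ is constant, and we may take it to be zero.

Now $\partial_v\Psi+s_2\Psi$ is additive. Solving this differential equation in $v$ gives

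$$
p_2(v)\{\Psi(u,v)-\Psi(0,v)\}=\alpha(u)P_2(v)+\beta(u)\{1-P_2(v)\},
$$

where $P_2$ is the distribution function and $\alpha,\beta$ are continuous.

Suppose that $\alpha$ is nonconstant on a compact interval $I$, and let $I^+$ be its unit neighborhood. For a fixed small $\epsilon$ and $|v'-v|\le\epsilon$, we have $Y_1(I,v')\subset Y_1(I^+,v)$. Thus

$$
\operatorname{osc}_I\Psi(\cdot,v')\le\operatorname{osc}_{I^+}\Psi(\cdot,v).
$$

As $v\to\infty$, the two sides are asymptotic to $\operatorname{osc}_I\alpha/p_2(v')$ and $\operatorname{osc}_{I^+}\alpha/p_2(v)$. It follows that $p_2(v')\ge cp_2(v)$ for large $v$, and so $p_2(v)\ge ce^{-Cv}$. This contradicts the existence of all exponential moments. The same argument at $-\infty$ applies to $\beta$, so $\psi$ is constant. The Gaussian case $\ell_1'\equiv0$ is symmetric.

**Step 3: growth.** It remains to treat (G) when $\ell_1'$ and $\ell_2'$ are both nonzero affine functions. Fix a nondegenerate compact interval $I$ that contains the zero of $\ell_2'$, if there is one. Put

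$$
Q(u)=(1+|u|)\{1+\sup_{v\in I}|\Phi(u,v)|\}.
$$

By (A.9), $\ell_2'(v)\Psi(u,v)=A(u)+O(Q(u))$ for $v\in I$.

If $\ell_2'$ has a zero, then $A=O(Q)$. Otherwise $\ell_2'$ is a nonzero constant. In that case integrate (A.7) against $\rho(v)$ supported in $I$, with $\int\rho=0$ and $\int v\rho\ne0$. By (A.8), $\int(s_2\rho-\rho')\Psi\,dv=O(Q)$. Since $\int(s_2\rho-\rho')\ne0$, we again get $A=O(Q)$.

Thus $\Psi(u,v_1)=O(Q(u))$ for some fixed $v_1\in I$. Setting $t=Y_1(u,v_1)$, so that $Y_2(u,v_1)=v_1+G(t)$, gives

$$
|\psi(t)|\le C(1+|t|)\big(1+\|\varphi\|_{\bar\gamma|t|+C}\big).
$$

The symmetric bound also holds. Because $\bar\gamma<1$, iteration yields $\log\{1+M(R)\}=O(\log^2R)$.

**Step 4: an energy estimate.** The two variance vectors are nonproportional, so $v\Psi$ can be eliminated between the two versions of (A.7). For some constants,

$$
u\Phi-c_1\Delta-c_2\Phi-c_3\Psi\quad\text{is additive}. \tag{A.10}
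$$

For a large $\tau$, define

$$
\omega(t)^2=\min_{c,c'}\int_{t-1}^{t+1}\{(\varphi-c)^2+(\psi-c')^2\},\qquad\Omega=\sup_te^{-|t|/\tau}\omega(t).
$$

Step 3 gives $\Omega<\infty$. The constants below do not depend on $t$ or $\tau$.

Fix $t$ and choose $v_0$ with $Y_2(\tau,v_0)=t$. Take $b\ge1$, depending only on $\bar\gamma$, such that $Y_2(u,[v_0-b,v_0+b])\supset[t-1,t+1]$ whenever $|u-\tau|\le1$. Let $\rho\in C_c^\infty$ be a probability density that is positive on $[-b,b]$. Set

$$
\begin{gathered}
w_\tau=\rho(u-\tau)\rho(v-v_0),\qquad w_0=\rho(u)\rho(v-v_0),\\
\bar\Phi(u)=\int\rho(v-v_0)\Phi\,dv,\qquad\Phi^\circ=\Phi-\bar\Phi,\qquad\pi(v)=\int\rho(u-\tau)\Phi^\circ\,du,\\
\chi=w_\tau\Phi^\circ-w_0\pi.
\end{gathered}
$$

Both marginal integrals of $\chi$ vanish, so $\chi$ integrates (A.10) to zero.

Each of the two terms of $\chi$ also has zero integral in $v$. We may therefore subtract separate constants from $\Phi$ and $\Psi$ on the two disjoint rectangles that support $w_\tau$ and $w_0$. On these rectangles, $Y_1$ and $Y_2$ range over intervals of bounded length within distance $|t|+C\tau$ of the origin. After the subtraction, the $L^2$ norms of $\Phi,\Psi,\bar\Phi$ and $\pi$ there are at most $\mu=Ce^{|t|/\tau}\Omega$. Consequently

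$$
\int\chi u\Phi\ge(\tau-C)\int w_\tau(\Phi^\circ)^2-C\mu^2,\qquad\int\chi(c_2\Phi+c_3\Psi)=O(\mu^2).
$$

We claim that $\int\chi\Delta=O(\mu^2)$ as well. The terms $\int w_\tau\bar\Phi\Delta$ and $\int w_0\pi\Delta$ are covered by (A.8) and its symmetric version. For the rest, integration by parts gives

$$
\int w_\tau\Phi\,\partial_u\Phi=-\tfrac12\int(\partial_uw_\tau)\Phi^2,\qquad
\int w_\tau\Phi\,\partial_v\Psi\,du\,dv=-\int(\partial_{y_1}w_\tau)\,\varphi(y_2)F'(y_2)\psi(y_1)\,dy.
$$

Both are $O(\mu^2)$.

Hence $\int w_\tau(\Phi^\circ)^2\le C\mu^2/\tau$. By the choice of $b$, the left side is at least a constant times the $\varphi$ part of $\omega(t)^2$. The $\psi$ part is bounded symmetrically. Taking the supremum over $t$ gives $\Omega^2\le C\Omega^2/\tau$. For large $\tau$ this forces $\Omega=0$. ∎

*Completion of the proof of Theorem 1.* Choose $t_1$ with $G'(t_1)\ne0$, let $\sigma$ be the sign of $G'(t_1)$, and fix a small $\epsilon>0$. For $t\ge0$, define $z_t=(y,y')$ by

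$$
y=(t_1,t),\qquad(u,v)=e(y),\qquad y'=Y(u-\sigma\epsilon,v-\epsilon).
$$

Exchange the second shocks. The formulas for $\partial_uY$ and $\partial_vY$ show that $y_2',y_2^*,y_2^{**}\in[t-1,t-c]$, with $c>0$ independent of $t$. All four first coordinates lie within distance one of $t_1$.

Let $w_t$ be a fixed narrow nonnegative bump centered at $z_t$. Near its support, and on $\{y_2\le t\}$, the field $Z$ involves $\varphi$ only on $[t-2,t]$ and $\psi$ only on $[t_1-2,t_1+2]$. For $t<0$, reverse the sign of $\epsilon$ and use the opposite half-space.

Fix $\xi$ with $q_\xi>0$ and a sufficiently large $R_0$. Lemma 2 gives, uniformly for bounded $t$,

$$
|c(t)\varphi(t)-I_t(\varphi,\psi)|\le C\{D(h)+\eta M(|t|\vee R_0)\}. \tag{A.11}
$$

Here $c(t)=\int_{y_2=t}w_t\bar q_\xi G'/d$ is bounded away from zero. The changes of variables in Step 3 of Appendix A.3 do not use (V). They show that $I_t$ integrates $\varphi$ and $\psi$ against bounded kernels supported in $[-R,R]$, where $R=|t|\vee R_0$. A symmetric inequality holds for $\psi$.

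Fix $R_1\ge R_0$. For $h$ close enough to $h_0$, the term containing $\eta$ can be absorbed, and

$$
M(R)\le C\Big\{D(h)+\int_{-R}^R(|\varphi|+|\psi|)\Big\},\qquad R_0\le R\le R_1. \tag{A.12}
$$

Gronwall's inequality then gives $M(R_1)\le C\{D(h)+M(R_0)\}$.

Suppose that the theorem fails. After enlarging $R_0$, there is a sequence with $D(h)/M(R_0)\to0$. By Proposition 1, $h\to h_0$ along it. The normalized pairs $(\varphi,\psi)/M(R_0)$ are eventually bounded on each compact set, so a subsequence converges weak-$*$ on each of them. By (A.11) it also converges at every point. Denote the limit again by $(\varphi,\psi)$. It vanishes at zero and satisfies $c(t)\varphi(t)=I_t(\varphi,\psi)$ for all $t$, together with the symmetric identity. By (A.12) and dominated convergence, it is not almost everywhere zero.

Lemma 2, applied to smooth test functions, shows that the limit satisfies $\operatorname{div}(q_\xi\boldsymbol\zeta)=0$ as a distribution for every $\xi$. For almost every $x$, the same equation therefore holds with $q_\xi$ replaced by the conditional product density. Divide by that density and write $W$ for (A.7). The result is

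$$
W(u,v)+W(u',v')-W(u,v')-W(u',v)=0,
$$

so $W$ is additive. By Lemma 3, $\varphi$ and $\psi$ are almost everywhere constant. Constant pairs have $Z=0$ and so satisfy the same pointwise identities. Hence the limit is constant everywhere, and it is zero because it vanishes at the origin. This is a contradiction. ∎

## A.5 Proof of Lemma 1

We use two facts from [18, Theorems 2.7.1 and 2.14.2]. A bounded subset of $C^2[0,1]$ has supremum-norm entropy $O(\epsilon^{-1/2})$. For a uniformly bounded class, the expected supremum of the centered empirical mean is at most $Cn^{-1/2}\int_0^1\sqrt{1+\log N_{[\,]}(\eta)}\,d\eta$, where $N_{[\,]}$ counts $L^2$ brackets.

Consider boxes in $[-R,R]^{2K}$. Only the restriction of $h$ to $[-CR,CR]$ matters. These restrictions have entropy at most $CR(\epsilon^{-1/2}+\log R)$. Replacing $h$ by a net point $h^\circ$ moves $S_k^hz$ by at most $C\epsilon$. Thus $1_B(S_k^hz)$ lies between $1_{B^-}(S_k^{h^\circ}z)$ and $1_{B^+}(S_k^{h^\circ}z)$, where $B^\pm$ are grid boxes within $C\epsilon$ of $B$.

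These two indicators differ on a set of Lebesgue measure at most $CR^{2K-1}\epsilon$. All densities are bounded, and orthants in $x$ have polynomial bracketing numbers. Taking $\epsilon$ proportional to $\eta^2/R^{2K-1}$ gives

$$
\log N_{[\,]}(\eta)\le CR^{K+1/2}/\eta.
$$

By Jensen's inequality, the same bound holds for the integrated functions in (4).

Apply the maximal inequality within regimes, given the covariates, for (3). For (4), apply it given the first half of the sample. The centered error has expected supremum at most $CR^{(2K+1)/4}n^{-1/2}$. After multiplication by $R^{-K}$, these bounds are summable over dyadic $R$.

It remains to compare the centering with $m$. In (3), the regime weights differ from their probabilities by $O(n^{-1/2})$ in mean. In (4), the bias is the expectation over $x$ of

$$
-1\{x\le\xi\}\iint\kappa(y,y')(\widehat p-p)(y\mid x)(\widehat p-p)(y'\mid x)\,dy\,dy'.
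$$

Since $|\kappa|\le1$, its expected supremum is at most $r_n^2$. ∎

## A.6 Proofs of Theorem 2 and Corollary 1

*Upper bound.* Let the data come from $h\in\mathcal H_n$. Total variation is bounded by Hellinger distance, so the population moments under $P_h$ and $P_{h_0}$ differ by $O(n^{-1/2})$, uniformly in their arguments. The criterion $D$, still defined under $P_{h_0}$, therefore satisfies

$$
D(h)\le Cn^{-1/2},\qquad D(\widehat h)\le2\mathcal E_n+Cn^{-1/2}.
$$

Apply Theorem 1 to both $h$ and $\widehat h$, and use Lemma 1 and the triangle inequality.

*Lower bound.* Choose $\beta\perp\mathcal V_j$ with $a^\top\beta\ne0$. Let $\rho$ be a smooth bump supported in $(-1/2,1/2)$ with $\rho(0)=1$. Change only $h_j$, setting

$$
h_j=h_{0j}+\beta\varphi_n,\qquad\varphi_n(t)=\epsilon b_n^3\,\rho\{(t-1/2)/b_n\},\qquad b_n=n^{-1/7}.
$$

For small fixed $\epsilon$, this array belongs to $\mathcal H$. Expansion of the determinant along column $j$ gives

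$$
d^h=d-\varphi_n'(y_j)\,\beta^\top c_j(y)=d.
$$

The density thus changes only through a translation of $u_{-j}$ by $\beta\varphi_n(y_j)$.

For fixed $y_j$, change variables from $y_{-j}$ to $u_{-j}$. Boundedness of $p_j$ and finite Fisher information bound the squared Hellinger distance by

$$
C\int\varphi_n^2\le C\epsilon^2/n.
$$

For small $\epsilon$, it follows that $h\in\mathcal H_n$ and that the two sample laws have total variation at most $1/2$. Their targets differ by $\epsilon|a^\top\beta|n^{-3/7}$ at $t=1/2$. The sum of the two risks of any estimator is at least half of this difference. ∎

*Corollary 1.* The Neumann series for $\Gamma^{-1}$ shows that coordinate $k$ of $c_j$ vanishes unless $k$ is an ancestor of $j$. This proves the first claim. The case $K=2$ follows from the formula for $c_j$.

Under the linear independence condition, it remains to show that any $\beta\perp\mathcal V_j$ vanishes on the ancestors of $j$. The function $\beta^\top c_j$ is affine in each column $h_{0l}'(y_l)$, $l\ne j$. These columns vary independently, and each affinely spans the coordinate space of its outgoing edges. Hence the same combination of cofactors vanishes for every assignment of real weights to the edges.

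Suppose that $\beta_k\ne0$ for some ancestor $k$, and choose such a $k$ closest to $j$. Give weight one to the edges of a shortest path from $k$ to $j$, and weight zero to all others. The determinant is then one. The total effect on $y_j$ is one for nodes on the path and zero for the others. The combination therefore equals $\beta_k$, a contradiction. ∎

## A.7 Proof of Theorem 3

Given the covariates, applying $S_k^{h_0}$ to any subset of the pairs preserves the law of the data. Because this map is an involution, it reverses the signs of exactly those summands in (3). A test that rejects above the $1-\alpha/K$ quantile over a finite group of law-preserving transformations has level at most $\alpha/K$ [19, Section 15.2]. A union bound over $k$ gives the coverage.

Let $\mathcal R_n$ be the supremum over $h$ and $k$ of the criterion with random signs. The brackets of Appendix A.5 also give $\mathrm E\,\mathcal R_n\le Cn^{-1/2}$. By Markov's inequality, $\widehat c_k(h)\le(K/\alpha)\mathrm E(\mathcal R_n\mid\text{data})$ for all $h$ and $k$. Therefore

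$$
\sup_{h\in\mathcal C_n}D(h)\le\mathcal E_n+(K/\alpha)\,\mathrm E(\mathcal R_n\mid\text{data}).
$$

Lemma 1 and Theorem 1 complete the proof. ∎
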